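# On the Polynomial-Time Learning of Discrete Causal Representations with Arbitrary Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete causal representation learning seeks categorical latent variables, and the graph relating them, from observations in which the variables are entangled. Algorithms with guarantees have needed either a sparse measurement structure or independent latent variables. We remove both requirements. Our algorithm, **QU**adratic **I**dentities for **L**atent s**T**ructure (**QUILT**), uses i.i.d. samples from one distribution whose $N$ joint states have been renamed by an arbitrary injective map. Under smoothed parameters it recovers the graph and the variables, up to an unavoidable mixing with intimate neighbors. For every Markov network, its time and sample size are polynomial in $N$ and the inverse of the smallest state probability. For Bayesian networks with $n$ variables and conditional tables of size at most $K$, they are polynomial in $N$ and $n^K$. We also prove that $n^{\Omega(K)}$ samples are necessary, so this bound is tight up to a polynomial.

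## 1 Introduction

Many data sets consist of clusters, such as cell types, response profiles or codebook entries. Each cluster is often a combination of a few categorical factors that influence one another. Clustering reveals the combinations and their frequencies, but not the factors.

Researchers have recovered the factors in two regimes. One restricts the measurements, so that each observed coordinate depends on a suitable subset of the latent variables (Kivva et al., 2021; W. Zhang et al., 2026). The other goes back to the factorial codes of Barlow et al. (1989). It allows an arbitrary invertible encoding but seeks independent factors (Painsky et al., 2016). Appendix A discusses further related work.

Although these results cover sparse measurements and independent factors, they leave the general question open: *can dependent discrete factors be learned efficiently when nothing is known about the mixing?* Exhaustive search examines $N!$ labelings of the $N$ joint states. To our knowledge, no polynomial-time method has been published even for a latent chain.

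We answer this question with an idea that Li et al. (2025), building on K. Zhang et al. (2024), use for continuous time series. A missing edge in the latent Markov network makes a cross derivative of the log-density vanish, and these vanishing derivatives determine each variable up to its *intimate neighbors*. On a finite space, the vanishing derivative becomes
$$p(x)\,p(v)=p(y)\,p(w).$$
This equation contains no Jacobian and no coordinates, so it can be tested on unlabeled states from a single distribution. QUILT uses such tests to build a local coordinate system at every state, and then stitches these systems together without backtracking. For directed graphs it also tests identities between sums of probabilities. We show that the extra cost of those tests cannot be avoided.

## 2 Problem Setup

### 2.1 Discrete Generative Model with Arbitrary Mixing

Let $z=(z_i)_{i\in V}$, with $|V|=n\ge2$, $z_i\in\{0,\dots,k_i-1\}$ and $k_i\ge 2$. Put $k_S=\prod_{i\in S}k_i$. The state space $\Omega$ has $N=k_V\ge 2^n$ elements. The learner receives i.i.d. copies of
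$$x=g(z),\qquad z\sim p,\tag{1}$$
where $g$ is an unknown bijection from $\Omega$ onto an unknown set $\mathcal X$. The map $g$ may depend on $p$.

Write $D(z,y)=\{i:z_i\ne y_i\}$. The set $C(z,S)=\{y:y_S=z_S\}$ is a *cylinder*, and it determines $S$. The law $p$ belongs to the model $\mathcal M(G)$ of an unknown graph $G$. Each graph comes with an undirected graph $H$ and a function $c:2^V\to\{0,1\}$.

* **Markov networks.** Here $H=G$, and $c$ is the indicator of the cliques. The model consists of the positive laws whose logarithm is a sum of functions on cliques.
* **Bayesian networks.** Here $G$ is a DAG with families $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$, and $H$ is its moral graph. The model consists of the positive laws with the usual factorization, which we write as
$$p(z)=\prod_{S\subseteq V}p\big(C(z,S)\big)^{u(S)},\qquad u=\mathbf 1_\emptyset+\sum_i\big(\mathbf 1_{\mathrm{fa}(i)}-\mathbf 1_{\mathrm{pa}(i)}\big).\tag{2}$$
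Here $\mathbf 1_F(S)$ is $1$ if $S=F$ and $0$ otherwise. We set $c(A)=\sum_{S\supseteq A}u(S)$. This is $1$ if $A$ is empty or $A\subseteq\mathrm{fa}(l)$ for some $l\in A$, and $0$ otherwise.

For DAGs, $c$ is the characteristic imset, and DAGs with the same $c$ are Markov equivalent (Studený et al., 2010). The functions $c$ and $u$ determine each other by Möbius inversion. The value $c(A)$ depends only on the subgraph induced on $A$.

The *blanket* $B(D)$ consists of $D$ and its neighbors in $H$.

### 2.2 Recovery up to Intimate Neighbors

Let $\mathcal U=\{B(D):D\neq\emptyset\}$ for a Markov network, and $\mathcal U=\{S:u(S)\ne0\}$ for a Bayesian network.

**Definition 1 (Intimate Neighbor Set).** Let $\mathrm{st}(i)=\{S\in\mathcal U:i\in S\}$. Write $i\preceq j$ if $\mathrm{st}(i)\subseteq\mathrm{st}(j)$, and let $\Psi(i)=\{j\ne i:i\preceq j\}$.

For Markov networks, $i\preceq j$ means $B(i)\subseteq B(j)$, which is the definition of K. Zhang et al. (2024). In a chain of at least three variables, directed or not, only the two endpoints have intimate neighbors.

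Variables with the same set $\mathrm{st}(i)$ are *twins*. To *reduce* $G$, merge each twin class into one variable and keep the subgraph induced on one representative per class. Maximal cliques of a Markov network, and members of $\mathcal U$, are unions of twin classes. Reduction therefore preserves the cylinders that define the model, and the exponents in (2). The model is unchanged, so the learner can only aim at the reduced graph. There $\preceq$ is a partial order.

An *isomorphism* of reduced graphs is a bijection of variables that preserves the sizes $k_i$ and the function $c$. The *literal* of variable $i$ at state $z$ is
$$\Lambda_i(z)=C\big(z,\{i\}\cup\Psi(i)\big).$$

**Definition 2 (Recovery of the Representation).** A bijection $h$ between the state spaces of two reduced graphs is *admissible* if, for every $z$, some isomorphism $\pi_z$ satisfies $h(\Lambda_i(z))=\Lambda_{\pi_z(i)}(h(z))$ for all $i$. A learner *recovers the representation* if it outputs a reduced graph $\hat G$ and an encoder $e:\mathcal X\to\hat\Omega$ such that $e\circ g$ is admissible.

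In particular, $\hat G$ is then the reduced true graph, up to renaming and Markov equivalence.

**Proposition 1 (Meaning of Recovery).** *Let $h$ be admissible.*

*(i) It maps one model onto the other.*

*(ii) The index $\pi_z(i)$ and the value $h(z)_{\pi_z(i)}$ depend only on $z_i$ and $z_{\Psi(i)}$. If $\Psi(i)=\emptyset$, one fixed coordinate of $h(z)$ equals $z_i$ up to renaming its values.*

*Moreover, if $\Psi(i)\ne\emptyset$, some admissible self-map has no such coordinate.*

The pairs $(p,g)$ and $(p\circ h^{-1},g\circ h^{-1})$ generate the same data. Hence the ambiguity in Definition 2 cannot be removed within the model. The proof is in Appendix B.1.

## 3 Learning Results for Discrete Latent Graphs

Probabilities below are over the smoothing, the samples and the algorithm. The algorithm is given the type of graph and the numbers that appear in its sample bound.

### 3.1 Latent Markov Networks

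**Theorem 1 (Polynomial-Time Learning of Markov Networks).** *Let $G$ be any undirected graph, with any alphabet sizes. Suppose the following assumptions hold.*

* *A1 (Smoothed Potentials): $\log p(z)=\sum_{F\in\mathcal S}\theta_F(z_F)+\mathrm{const}$, where $\mathcal S$ is a set of cliques covering all vertices and edges. The table entries are independent, with densities at most $1/\sigma$, where $\sigma\le1$.*
* *A2 (Visible States): $\min_zp(z)\ge\mu$ almost surely.*

*Then QUILT recovers the representation with probability at least $1-\delta$ from*
$$T=O\big(N^8\sigma^{-2}\delta^{-2}\mu^{-1}\log(N/\delta)\big)$$
*samples, in time polynomial in $T$.*

**Proof Sketch.** Smoothing keeps each cross difference of $\log p$ away from zero unless the graph forces it to vanish. The vanishing ones reveal the cylinders of all blankets, from which Section 4 constructs the coordinates. The proof is completed in Appendix B.6.

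**Discussion.** No bound on degree or treewidth is needed. With $O(n)$ uniformly bounded tables, $\mu=N^{-O(1)}$, so the cost is polynomial in $N$.

### 3.2 Latent Bayesian Networks

**Theorem 2 (Efficient Learning of Causal Graphs).** *Let $G$ be any DAG. Suppose the following assumptions hold.*

* *A3 (Smoothed Mechanisms): each row of each conditional table is $(1-s)\theta^0+s\xi$. The distribution $\theta^0$ and the number $s\in[\sigma,1]$ are fixed arbitrarily for each row. The vectors $\xi$ are independent and uniform on their simplices.*
* *A4 (Table Size): $k_{\mathrm{fa}(i)}\le K$ for all $i$.*

*Then QUILT recovers the representation with probability at least $1-\delta$, with time and sample size*
$$\big(N\,n^{K}\sigma^{-n}/\delta\big)^{O(1)}.$$

**Proof Sketch.** Cross differences reveal only the moral graph. We show that a variable can be made a sink exactly when no identity in a certain list distinguishes its values. The list has at most $(4en)^K$ members. QUILT sums out all such variables at once and repeats, which yields the cylinders and exponents in (2). See Appendices B.3 and B.7.

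**Discussion.** For constant $\sigma$ we have $\sigma^{-n}=N^{O(1)}$. The cost is then polynomial in $N$ whenever $K\log n=O(\log N)$, which includes all DAGs with bounded in-degree and bounded alphabets. Polynomial dependence on $N$ and $\sigma^{-n}$ is necessary: the learner must see every state to encode it, and a state can have probability at most $\sigma^n$.

### 3.3 A Matching Lower Bound

**Theorem 3 (Necessity of $n^{\Omega(K)}$ Samples).** *Let $n\ge3$, and let $K\ge8$ be a multiple of four. There are a Bayesian network satisfying A3 and A4, with $\sigma=1/3$ and $N=2^{n-3}K$, and a random mixing $g$, for which any learner with $T$ samples recovers the representation with probability at most*
$$2e\,(\log_2N)\,(T+K)^3\,(2/n)^{K/2}.$$

**Proof Sketch.** A root variable hides among $n-3$ sinks, in a separately chosen position for each of $K/2$ contexts. Only one equation, a marginal independence, singles it out. We compare with a law under which the samples say nothing about the positions. See Appendix B.8.

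**Discussion.** The bound holds for learners with unlimited computation. For $n=3$ it is exponential in the number of states. Arbitrary DAGs therefore admit no analogue of Theorem 1.

### 3.4 Comparison with Existing Methods

| | General invertible mixing | Dependent latents | I.i.d. data from one law | Running-time guarantee |
|---|:-:|:-:|:-:|:-:|
| QUILT | ✓ | ✓ | ✓ | ✓ |
| Kivva et al. (2021) | × | ✓ | ✓ | ✓ |
| Painsky et al. (2016) | ✓ | × | ✓ | ✓ |
| K. Zhang et al. (2024), continuous | ✓ | ✓ | × | × |
| Li et al. (2025), continuous | ✓ | ✓ | × | × |

Kivva et al. (2021) query a mixture oracle on subsets of the observed coordinates. They require that no latent variable's observed children be contained in another's. QUILT uses only an accurate estimate of the unordered list of state probabilities. It therefore also applies to noisy observations whenever the mixture weights can be estimated to that accuracy. In exchange, it cannot separate intimate neighbors, which measurement assumptions can do.

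## 4 The QUILT Algorithm

We describe the algorithm through *identity queries*. A query names four sets of states and asks whether
$$p(A_1)\,p(A_2)=p(A_3)\,p(A_4)\quad\text{for every }p\in\mathcal M(G).\tag{3}$$
Appendices B.6 and B.7 answer the queries from samples. For the analysis only, we identify $\mathcal X$ with $\Omega$ through $g$.

### 4.1 Blankets from Cross Differences

For $x\ne y$, compute
$$P(x,y)=\{w:\ p(x)p(v)=p(y)p(w)\text{ is an identity for some }v\}.$$

**Lemma 1.** $P(x,y)=C\big(x,B(D(x,y))\big)$.

For a Markov network, this gives the family $\mathcal F_x=\{C(x,S):S\in\mathcal U\}$ at every state $x$.

### 4.2 Peeling a Bayesian Network

Call $P(x,y)$ a *cell* if it is inclusion-maximal among the sets $P(x,\cdot)$ and contains at least a $1/K$ fraction of the states.

A *test* takes at most $K$ pairwise disjoint cells, divides them into four nonempty groups, and queries (3) for the four unions. If the answer is yes, the test *separates* each cell in its first group from each cell not in that group. One round has three steps.

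1. Run all tests. *Link* $x$ to $y$ if $P(x,y)$ is a cell that is not separated from $P(y,x)$.
2. At each $x$, consider each distinct cell $C=P(x,y)$ with $x$ linked to $y$. Add weight $+1$ to $C$, and weight $-1$ to
$$C\cup\bigcup\{P(y',x):\ x\text{ is linked to }y',\ P(x,y')=C\}.$$
3. Replace the states by the connected components of the links, and recompute $P$.

When one state remains, add weight $+1$ to $\mathcal X$ at every $x$. Throughout, a set of components is identified with its union in $\mathcal X$.

**Lemma 2.** *The procedure makes at most $n\big(N^4+(4en)^K\big)$ queries. At each $x$, the sets with nonzero total weight form $\mathcal F_x$, and $C(x,S)$ has weight $u(S)$.*

### 4.3 Local Charts

From now on, variables are those of the reduced graph. Let $\mathrm{miss}(x,y)=\{C\in\mathcal F_x:y\notin C\}$, and call its size the *length* of the pair $(x,y)$.

A pair of distinct states is a *step* if no path of strictly shorter pairs joins them. The *direction* of a step $(x,y)$ is $\mathrm{miss}(x,y)$. For each direction $a$ at $x$, grow a set as follows.

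1. Start with $x$ and the endpoints of all steps from $x$ whose direction does not contain $a$.
2. Repeatedly add any state that has steps in two different directions into the current set.

The *context* of a literal is the intersection of the literals that strictly contain it, or $\mathcal X$ if there are none. Its *siblings* are itself and the literals that have the same context and are disjoint from it.

**Lemma 3.** *The sets grown at $x$ are exactly the literals $\Lambda_i(x)$. The siblings of $\Lambda_i(x)$ are the $k_i$ literals obtained by varying $x_i$. The function $c$, viewed as a function on sets of literals at $x$, is computable in polynomial time.*

The literals at $x$, with their sizes $k_i$ and the function $c$, form the *chart* at $x$. Each chart is a copy of the reduced graph. It remains to name the variables consistently across charts.

### 4.4 Stitching the Charts

Take an abstract copy of any chart, with state space $\hat\Omega$. We assign to each literal of $\hat\Omega$ a literal of $\mathcal X$. Visit the states $z\in\hat\Omega$ in nondecreasing order of $|S|$, where $S=\{i:z_i\ne0\}$, and put $I=\{i:S\subseteq\Psi(i)\}$.

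1. The literals $\Lambda_i(z)$ with $i\notin I$ already have images. Choose any state $x$ that lies in all these images.
2. Choose any isomorphism $\iota$ onto the chart at $x$ that sends each $i\notin I$ to the image of $\Lambda_i(z)$.
3. For each $i\in I$, map the siblings of $\Lambda_i(z)$ bijectively to the siblings of $\iota(i)$, sending $\Lambda_i(z)$ to $\iota(i)$.

Finally, let $\varphi(z)$ be the state common to the images of all the $\Lambda_i(z)$. Output $e=\varphi^{-1}$ and a graph with the function $c$.

**Lemma 4.** *Whatever choices are made, the procedure never gets stuck, and $\varphi$ is well defined and admissible. The running time is polynomial in $N$.*

## 5 Conclusion

Vanishing cross differences make dependent discrete factors efficiently learnable from one distribution, with no assumption on the mixing beyond injectivity. This holds for all Markov networks. For Bayesian networks there is an additional factor $n^{\Theta(K)}$, which is necessary.

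The work has two main limitations. First, the polynomials have high degree and the model must hold to high precision, so we make no claim about practical performance. Second, Theorem 3 concerns recovery of the variables. We do not know whether the graph alone can be learned from fewer samples.

## References

- Barlow, Kaushal, Mitchison (1989). Finding minimum entropy codes. *Neural Computation*.
- Cotler, Penington, Ranard (2019). Locality from the spectrum. *Communications in Mathematical Physics*.
- Dor, Tarsi (1992). A simple algorithm to construct a consistent extension of a partially oriented graph. UCLA technical report.
- Garg, Stettler, Schein, von Kügelgen (2026). Discrete causal representations from heterogeneous domains. arXiv:2606.06288.
- Geiger, Meek, Sturmfels (2006). On the toric algebra of graphical models. *Annals of Statistics*.
- Görgen, Bigatti, Riccomagno, Smith (2017). Discovery of statistical equivalence classes using computer algebra. arXiv:1705.09457.
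- Heckerman, Geiger, Chickering (1995). Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learning*.
- Jin, Syrgkanis (2023). Learning causal representations from general environments. arXiv:2311.12267.
- Kalai, Samorodnitsky, Teng (2009). Learning and smoothed analysis. *FOCS*.
- Kivva, Rajendran, Ravikumar, Aragam (2021). Learning latent causal graphs via mixture oracles. *NeurIPS*.
- Li, Shen, Zheng, Cai, Song, Gong, Chen, Zhang (2025). On the identification of temporally causal representation with instantaneous dependence. *ICLR*.
- Lin (1997). Factorizing multivariate function classes. *NeurIPS*.
- Luks (1999). Hypergraph isomorphism and structural equivalence of Boolean functions. *STOC*.
- Painsky, Rosset, Feder (2016). Generalized independent component analysis over finite alphabets. *IEEE Transactions on Information Theory*.
- Sei, Aoki, Takemura (2009). Perturbation method for determining the group of invariance of hierarchical models. arXiv:0808.2725.
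- Spielman, Teng (2004). Smoothed analysis of algorithms. *Journal of the ACM*.
- Studený, Hemmecke, Lindner (2010). Characteristic imset: a simple algebraic representative of a Bayesian network structure. *PGM*.
- Varıcı, Acartürk, Shanmugam, Kumar, Tajer (2023). Score-based causal representation learning with interventions. arXiv preprint.
- K. Zhang, Xie, Ng, Zheng (2024). Causal representation learning from multiple distributions: a general setting. *ICML*.
- W. Zhang, Wang, Gu (2026). Discrete causal representation learning. arXiv:2603.25017.

## A Related Works

### A.1 Causal Representation Learning

The link between conditional independence and cross derivatives appears in Lin (1997). K. Zhang et al. (2024) exploit it with several distributions, and Li et al. (2025) with temporal context. For DAGs, a parent that surrounds $i$ in the sense of Varıcı et al. (2023) and Jin and Syrgkanis (2023) belongs to our $\Psi(i)$.

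In the discrete case, Garg et al. (2026) use several domains. They note that an identified mixture could equally come from one large categorical variable. Under our smoothing, that explanation would almost surely produce no nontrivial identities.

### A.2 Algebra of Discrete Graphical Models

The quadratic equations of graphical models are classical (Geiger et al., 2006). Sei et al. (2009) study the permutations of states that preserve a given hierarchical model. Their pseudofactor poset is our order $\preceq$ in the undirected case, and their permutations are admissible maps.

Görgen et al. (2017) compute staged trees from a symbolic parametrization, whereas our input is numerical and noisy. Cotler et al. (2019) ask an analogous uniqueness question for the spectra of quantum Hamiltonians. Removing potential sinks follows Dor and Tarsi (1992), who work with known variables. The smoothed model follows Spielman and Teng (2004) and Kalai et al. (2009).

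## B Proofs

### B.1 Admissible Maps

Admissible maps are closed under composition and inversion, and they carry charts to charts. We need one family of examples.

**Lemma B1 (Switches).** *In a reduced graph, fix a state $z$ and a set $S$, and let $I=\{i:S\subseteq\Psi(i)\}$. Let $\pi$ be an automorphism that fixes every variable outside $I$. For $i\in I$, let $\tau_i$ permute the values of variable $i$. Define $\chi(y)=y$ outside $C(z,S)$. Inside $C(z,S)$, put $\chi(y)_{\pi(i)}=\tau_i(y_i)$ for $i\in I$, and keep the other coordinates. Then $\chi$ is admissible and fixes every literal of every variable outside $I$.*

*Proof.* Since $S\cap I=\emptyset$, the map $\chi$ permutes $C(z,S)$. Take $\pi_y=\pi$ on this cylinder and the identity elsewhere.

If $i\notin I$, then $\Psi(i)$ is disjoint from $I$, because $j\in\Psi(i)$ implies $\Psi(j)\subseteq\Psi(i)$. So the literals of $i$ involve only coordinates that $\chi$ keeps.

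If $i\in I$, each literal of $i$ lies entirely outside or entirely inside $C(z,S)$. Outside, it is fixed. Inside, $\chi$ permutes coordinates by $\pi$ and renames values, so it maps $\Lambda_i(y)$ onto $\Lambda_{\pi(i)}(\chi(y))$. ∎

*Proof of Proposition 1.* (i) If $S$ is upward closed under $\preceq$, then $C(z,S)=\bigcap_{i\in S}\Lambda_i(z)$. Hence $h(C(z,S))=C(h(z),\pi_zS)$. Maximal cliques of a Markov network are upward closed, and so are the sets with $u(S)\ne0$. Thus $h$ matches the cylinders of maximal cliques, or the cylinders and exponents in (2). These define the model.

(ii) The image of $\Lambda_i(z)$ is a literal, which determines its variable and that variable's value. If $\Psi(i)=\emptyset$, the sets $\{z_i=v\}$ map to $k_i$ disjoint sets of the form $\{\hat z_j=v'\}$. Disjointness forces a common $j$.

For the last claim, take $j\in\Psi(i)$ and shift $z_i$ cyclically when $z_j=0$. This is admissible by Lemma B1 with $S=\{j\}$. No single coordinate of the result determines $z_i$. ∎

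### B.2 Proof of Lemma 1

Let $\mathcal S$ be the set of families of the DAG, or any set of cliques covering the vertices and edges of the Markov network. Put $D=D(x,y)$. We show that the following are equivalent.

(a) $p(x)p(v)=p(y)p(w)$ on $\mathcal M(G)$.

(b) $\{x_F,v_F\}=\{y_F,w_F\}$ as multisets, for every $F\in\mathcal S$.

(c) $w\in C(x,B(D))$, and $v$ agrees with $y$ on $D$ and with $w$ elsewhere.

*(a) implies (b).* Make every factor uniform except the table on $F$. The entries of that table are nonconstant, pairwise nonproportional affine functions of its free parameters. Unique factorization of polynomials gives (b).

*(b) implies (c).* Each $F\in\mathcal S$ has $x_F=y_F$ or $x_F=w_F$, so none meets both $D$ and $D(x,w)$. Since $\mathcal S$ covers the vertices and edges of $H$, the set $D(x,w)$ avoids $B(D)$. The equalities $\{x_i,v_i\}=\{y_i,w_i\}$ then determine $v$ as stated.

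*(c) implies (a).* Let $F$ be a clique of $H$. If $F$ meets $D$, then $F\subseteq B(D)$, so $w_F=x_F$ and $v_F=y_F$. Otherwise $y_F=x_F$ and $v_F=w_F$. Every factor therefore contributes equally to both sides. ∎

### B.3 Proof of Lemma 2

If $i\in A$ and $c(A)=1$, then $A$ lies in a family, so $A\subseteq B(i)$. Call $i$ *terminal* if, conversely, $c(A)=1$ whenever $i\in A\subseteq B(i)$. Every sink is terminal.

**Step 1: A nonterminal variable takes part in a local independence.** Let $i$ be nonterminal. We claim that some relation $z_a\perp z_b\mid z_U$ holds on $\mathcal M(G)$, with $i\in\{a,b\}\cup U\subseteq B(i)$.

Choose $A$ with $i\in A\subseteq B(i)$ and $c(A)=0$. Let $l$ be its last element in a topological order.

* If $i\in\mathrm{fa}(l)$, then $\mathrm{fa}(l)\subseteq B(i)$. Pick $j\in A\setminus\mathrm{fa}(l)$ and use $z_l\perp z_j\mid z_{\mathrm{pa}(l)}$.
* Otherwise, marginalize to the initial segment of the order that ends at $l$. In the moral graph of that segment, $l$ is adjacent only to its parents, hence not to $i$. Let $U\subseteq B(i)$ be the neighbors of $i$ in that graph, and use $z_i\perp z_l\mid z_U$.

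**Step 2: All terminal variables can be removed together.** Group the terminal variables by their blankets, into blocks $L_1,\dots,L_r$ with blankets $F_1,\dots,F_r$. Since $c(F_t)=1$, each $F_t$ is a clique of $H$ with $k_{F_t}\le K$.

Suppose a terminal $j$ lies in $F_t$. Then $F_t\subseteq B(j)$. Also $B(j)$ is a clique containing $L_t$, so $B(j)\subseteq F_t$. Hence $j\in L_t$. Therefore $R_t=F_t\setminus L_t$ lies in the set $W$ of nonterminal variables.

Form a DAG from the induced graph $G[W]$ by making each $L_t$ complete and giving each of its members all of $R_t$ as parents. This DAG has the same $c$ as $G$. Indeed, the two agree on subsets of $W$, and for $A$ meeting $L_t$ both have $c(A)=1$ exactly when $A\subseteq F_t$. So $\mathcal M(G)$ consists of the laws
$$p(z)=p_W(z_W)\prod_t\theta_t(z_{L_t}\mid z_{R_t}),\tag{4}$$
with $p_W\in\mathcal M(G[W])$ and arbitrary positive conditional tables $\theta_t$. Moreover,
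$$u=u_{G[W]}+\sum_t(\mathbf 1_{F_t}-\mathbf 1_{R_t}).\tag{5}$$

**Step 3: The cells.** By Lemma 1, the cells are the cylinders $C(x,F)$ where $F$ is inclusion-minimal among the sets $B(i)$ and $k_F\le K$. There are at most $nK$ cells. The number of tests is therefore at most
$$\sum_{j\le K}\binom{nK}{j}4^j\le(4en)^K.$$

Each $F_t$ is minimal, because $B(i)\subseteq F_t$ implies $i\in F_t$ and hence $B(i)\supseteq F_t$. Any other minimal set $B(i)$ avoids $L_t$, since otherwise $i\in F_t$ and again $B(i)\supseteq F_t$.

**Step 4: $x$ is linked to $y$ exactly when $D(x,y)\subseteq L_t$ for some $t$.**

Suppose $x$ is linked to $y$, with $P(x,y)=C(x,F)$. By minimality, $B(i)=F$ for every $i\in D(x,y)$. Assume one such $i$ is nonterminal, and take $S=\{a,b\}\cup U\subseteq F$ from Step 1. A $2\times2$ minor of that independence is an identity (3) between four disjoint cylinders on $S$, with $A_1=C(x,S)$. Together they consist of at most $K$ cells on $F$. Since $y_i\ne x_i$, this test separates $C(x,F)$ from $C(y,F)$, a contradiction. So $D(x,y)$ consists of terminal variables with a common blanket.

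Conversely, let $D(x,y)\subseteq L_t$, so that $P(x,y)=C(x,F_t)$ is a cell. In (4), move mass $\varepsilon$ from $y_{L_t}$ to $x_{L_t}$ within the row $\theta_t(\cdot\mid x_{R_t})$. Put $\beta=p(C(x,R_t))>0$. The cell $C(x,F_t)$ gains probability $\beta\varepsilon$, and $C(y,F_t)$ loses the same amount. By Step 3, every other cell keeps its probability.

Consider a test whose first group includes $C(x,F_t)$ but not $C(y,F_t)$. If $C(y,F_t)$ is in the second group, the left side of (3) is a nonconstant quadratic in $\varepsilon$ and the right side is constant. Otherwise the left side strictly increases and the right side does not increase. In neither case is (3) an identity, so $x$ is linked to $y$.

**Step 5: Recursion.** By Step 4, the round records $+1$ on each $C(x,F_t)$ and $-1$ on each $C(x,R_t)$, and the components are the cylinders on $W$. By (4), queries on unions of components are exactly queries for $\mathcal M(G[W])$. The graph $G[W]$ satisfies A4 and has fewer variables, so there are at most $n$ rounds. Equation (5) completes the induction. ∎

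### B.4 Proof of Lemma 3

Identify $\mathcal F_x$ with $\mathcal U$. Then
$$\mathrm{miss}(x,y)=\bigcup_{i\in D(x,y)}\mathrm{st}(i).$$
The length of $(x,y)$ is thus at least $\max_{i\in D(x,y)}|\mathrm{st}(i)|$. Equality holds exactly when $D(x,y)$ has a greatest element under $\preceq$.

If the inequality is strict, changing one coordinate at a time gives a path of shorter pairs. If $i$ is the greatest element, every path from $x$ to $y$ contains a pair that changes coordinate $i$, and that pair has length at least $|\mathrm{st}(i)|$. So the steps are the pairs whose difference set has a greatest element $i$, and their direction is $\mathrm{st}(i)$.

**Literals.** Fix $i$ and let $U=\{i\}\cup\Psi(i)$, which is upward closed. A step whose greatest element is outside $U$ changes no coordinate in $U$. So the starting set for direction $\mathrm{st}(i)$ lies in $C(x,U)$. It also contains every state of $C(x,U)$ that differs from $x$ in one coordinate.

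A state of $C(x,U)$ that differs from $x$ in at least two coordinates has steps in two directions to states of $C(x,U)$ closer to $x$. By induction on Hamming distance, all of $C(x,U)$ is added.

Now let $y\notin C(x,U)$, and take a step from $y$ into $C(x,U)$. Its difference set meets $U$ exactly in the nonempty set $D(x,y)\cap U$. Because $U$ is upward closed, the greatest element of the step lies in $U$. It is therefore the greatest element of $D(x,y)\cap U$. All such steps have the same direction, so $y$ is never added. The grown set is $\Lambda_i(x)$.

**Siblings.** The literals strictly containing $\Lambda_i(x)$ are the $\Lambda_j(x)$ with $j\in\Psi(i)$. Its context is therefore $C(x,\Psi(i))$. Literals of different variables with the same context intersect. This proves the description of siblings, and counting them gives $k_i$.

**The function $c$.** A member $C(x,S)$ of $\mathcal F_x$ reveals $S$ as the set of directions that contain it. For a DAG, the weights then give $u$, and hence $c$. For a Markov network, a step $(x,y)$ with greatest element $i$ has $P(x,y)=C(x,B(i))$, which gives the neighbors of $i$. There are at most $2^n\le N$ values of $c$ to compute. ∎

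### B.5 Proof of Lemma 4

The sibling class of $\Lambda_i(z)$ is assigned exactly once, at the state that agrees with $z$ on $\Psi(i)$ and is zero elsewhere. For $i\in I$ this state is $z$. For $i\notin I$ it has smaller support, so it was visited earlier.

We maintain the following invariant: *some admissible $\varphi:\hat\Omega\to\mathcal X$ induces all assignments made so far.* It holds initially, because every chart is isomorphic to the reduced graph.

Suppose it holds before the visit to $z$, and identify $\mathcal X$ with $\hat\Omega$ through $\varphi$. The candidates for $x$ are then the states that agree with $z$ outside $I$. For each of them, $i\mapsto\Lambda_i(x)$ is a valid choice of $\iota$. So the procedure is not stuck.

Any valid $\iota$ has the form $i\mapsto\Lambda_{\pi(i)}(x)$, where $\pi$ is an automorphism fixing every variable outside $I$. The sibling assignments define permutations $\tau_i$ with $\tau_i(0)=x_{\pi(i)}$. The corresponding switch $\chi$ of Lemma B1 maps $z$ to $x$ and induces the new assignments.

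The switch also fixes every literal assigned earlier. For variables outside $I$, this is part of Lemma B1. For $i\in I$, an earlier literal was assigned at a state $y\neq z$ with at most $|S|$ nonzero coordinates. Hence $y_S\ne z_S$. Since $S\subseteq\Psi(i)$, that literal lies outside $C(z,S)$ and is fixed.

Thus $\varphi\circ\chi$ restores the invariant. At the end all literals are assigned, and $\bigcap_i\Lambda_i(z)=\{z\}$, so the output is the admissible map of the invariant.

**Running time.** Luks (1999) proves that isomorphism of hypergraphs on $n$ vertices can be decided in time $2^{O(n)}$. Apply this to the hypergraph $\{A:c(A)=1\}$, with at most $n$ vertex colors recording the sizes $k_i$ and the prescribed images.

To encode colors, add vertices $b_1,\dots,b_n$ and an edge $\{i,b_1,\dots,b_r\}$ for each $i$ of color $r$. The original vertices are exactly those that form singleton edges, so every isomorphism preserves colors. An isomorphism is found by prescribing one more image at a time. Each of the $N$ visits therefore takes time $N^{O(1)}$.

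**The output graph.** An undirected graph is read from the values of $c$ on pairs. For a DAG, find a variable $i$ and a set $F$ such that
$$\{A\ni i:c(A)=1\}=\{A:i\in A\subseteq F\}.$$
Any sink qualifies, so such a pair exists. Give $i$ the parents $F\setminus\{i\}$, delete it, and repeat with the restriction of $c$, which belongs to an induced DAG. The resulting DAG has the required value $c(A)$ for every $A$, as one sees from the first deleted element of $A$. ∎

### B.6 Proof of Theorem 1

Only queries on four single states are used. For such a query, put
$$\ell=\log p(x)+\log p(v)-\log p(y)-\log p(w).$$
If the query is an identity, then $\ell=0$. Otherwise condition (b) of Appendix B.2 fails, so some table entry has a nonzero integer coefficient in $\ell$. Conditioning on the other entries gives $\Pr(|\ell|\le\gamma)\le2\gamma/\sigma$.

Take $\gamma=\sigma\delta/(4N^4)$. With probability at least $1-\delta/2$, every non-identity has $|\ell|>\gamma$.

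Let $T\ge1200\,\gamma^{-2}\mu^{-1}\log(4N/\delta)$. By the multiplicative Chernoff bound, all empirical frequencies have relative error at most $\gamma/20$, with probability at least $1-\delta/2$. Then every state is seen, and every $\ell$ is estimated within $0.4\gamma$. Thresholding at $\gamma/2$ answers all queries correctly. Lemmas 1, 3 and 4 finish the proof. ∎

### B.7 Proof of Theorem 2

Let $t_1,\dots,t_d$ be the free parameters, namely the entries of each row other than the entry for value $0$. Each $p(z)$, and each difference of the two sides of (3), is an integer polynomial in these parameters. It has degree at most two in the parameters of each node.

**Lemma B2 (Anti-Concentration).** *Under A3, every nonzero polynomial $f$ of this kind satisfies*
$$\Pr(|f|\le\gamma)\le\gamma^{1/8}N^3\sigma^{-n/4}.$$

*Proof.* Put $f_0=f$. Let $d_j$ be the degree of $f_{j-1}$ in $t_j$, and let $f_j$ be its leading coefficient. Then $f_d$ is a nonzero integer. The monomial $\prod_jt_j^{d_j}$ occurs in $f$, so the $d_j$ belonging to one node sum to at most two.

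Almost surely, $q_j=f_{j-1}/f_j$ is a monic polynomial of degree $d_j$ in $t_j$, with coefficients that depend on the later parameters. Also $|f|\ge\prod_j|q_j|$.

Suppose $t_j$ lies in a row with $k$ entries and noise vector $\xi$. Given the later parameters, the undetermined entries of $\xi$ are uniform on a simplex of some total mass $R_j\ge\xi(0)$. So $t_j$ has conditional density at most $1/\rho_j$, where $\rho_j=\sigma R_j/k\le1$ is a function of the later parameters. For every complex $r$,
$$\mathbb E\big[(|t_j-r|/\rho_j)^{-1/2}\,\big|\,t_{>j}\big]\le\int_{-1/2}^{1/2}|s|^{-1/2}\,ds<3.$$

Put $Y_j=|q_j|/\rho_j^{d_j}$. If $d_j=0$, then $Y_j=1$. Otherwise, factoring $q_j$ and applying Cauchy–Schwarz gives $\mathbb E[Y_j^{-1/4}\mid t_{>j}]\le3$. At most $2n$ indices have $d_j>0$. Integrating out $t_1,t_2,\dots$ in turn yields
$$\mathbb E\prod_jY_j^{-1/4}\le9^n.$$

The entry $\xi(0)$ has density at most $k$. Hence $\mathbb E\,\xi(0)^{-1/2}\le2\sqrt k$ and $\mathbb E\,\rho_j^{-1/2}\le2k/\sqrt\sigma$. Using Cauchy–Schwarz within each node and independence across nodes,
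$$\mathbb E\prod_j\rho_j^{-d_j/4}\le2^nN\sigma^{-n/2}.$$

One more application of Cauchy–Schwarz gives
$$\mathbb E|f|^{-1/8}\le\big(18^nN\sigma^{-n/2}\big)^{1/2}\le N^3\sigma^{-n/4}.$$
Markov's inequality completes the proof. ∎

The queries are adaptive, so the union bound needs care. The algorithm first orders the observed symbols uniformly at random, and is deterministic afterwards. We may take this order to be the restriction of a uniform order on $\mathcal X$. The induced order on $\Omega$ is then independent of the parameters, whatever $g$ is.

Fix this order. Consider the *ideal run*, in which all states are present and all queries are answered correctly. Its queries do not depend on the parameters. Together with the $N$ polynomials $p(z)$, they involve at most
$$Q=N+n\big(N^4+(4en)^K\big)$$
polynomials. Put $\gamma=\sigma^{2n}\big(\delta/(2QN^3)\big)^8$. By Lemma B2, all the nonzero ones exceed $\gamma$ in absolute value, with probability at least $1-\delta/2$.

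The empirical law satisfies $\mathbb E\|\hat p-p\|_1\le\sqrt{N/T}$. For $T\ge400N/(\gamma\delta)^2$, we therefore have $\|\hat p-p\|_1\le\gamma/10$ with probability at least $1-\delta/2$.

On these two events, every state is seen and every difference in (3) is estimated within $0.4\gamma$. By induction over the queries, thresholding at $\gamma/2$ reproduces the ideal run. Lemmas 1–4 finish the proof. ∎

### B.8 Proof of Theorem 3

**The instance.** Write $K=4m$. Variables $1$ and $2$ are binary roots with independent biases uniform on $[1/3,2/3]$. Variable $3$ has $m$ values and parents $1,2$. Variables $4,\dots,n$ are binary with parents $2,3$. All rows of the non-root variables are uniform on their simplices. This satisfies A3 and A4.

Since $u(\{1\})=1$, we have $\Psi(1)=\emptyset$. By Proposition 1, a successful learner outputs $z_1$, up to a flip, as one of at most $\log_2N$ variables.

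For each of the $K/2$ values of $(z_2,z_3)$, choose a position $J\in\{1,4,\dots,n\}$ and a bit $b$, independently and uniformly. In that context, $g$ adds $b$ to $z_1$ modulo two and then swaps coordinates $1$ and $J$. There are $(2n-4)^{K/2}$ such maps, and the function $x\mapsto g^{-1}(x)_1$ determines $g$.

**A reference law.** Let $q$ be the joint law of $(z_1,z_2)$, a vector with four entries. Define $\Pr_0$ by drawing $q$ from $\mathrm{Dirichlet}(m,m,m,m)$ and changing nothing else.

We use the standard aggregation property of Dirichlet laws, as in Heckerman et al. (1995). Under $\Pr_0$, the table of $(z_1,z_2,z_3)$ is uniform on its simplex. Hence the rows $p(z_1\mid z_2,z_3)$ are independent, uniform, and independent of $p(z_2,z_3)$.

In each context, the $n-2$ bits are thus independent with i.i.d. uniform biases. This description is invariant under $g$, so the samples are independent of $g$. Each output variable is correct for at most two maps $g$. Therefore
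$$\Pr\nolimits_0(\text{success})\le2(\log_2N)\,(2n-4)^{-K/2}.\tag{6}$$

**Comparison.** Fix $g$ and a sample sequence, and let $T_1,\dots,T_4$ count the values of $(z_1,z_2)$ in it. Under either law, the sequence has probability $\mathbb E\prod_aq_a^{T_a}$ times a common factor.

Fix any $q$ allowed by the true law. Then $\prod_a(4q_a)\ge(8/9)^4$. Put $\eta=1/(T+K)$. The points $q'=(1-\eta)q+\eta\xi$, with $\xi$ in the simplex, fill a fraction $\eta^3$ of the simplex. They satisfy $q'_a\ge(1-\eta)q_a$.

Relative to the uniform law, the Dirichlet density is $\kappa\prod_a(4q'_a)^{m-1}$. Here $\kappa\ge1$, because $\kappa$ is the maximum of that density. Hence
$$\mathbb E_0\prod_a(q'_a)^{T_a}\ \ge\ \eta^3(1-\eta)^{T+K-4}(8/9)^K\prod_aq_a^{T_a}\ \ge\ \frac{(8/9)^K}{e\,(T+K)^3}\prod_aq_a^{T_a}.$$

Averaging over $q$ shows that the likelihood ratio of the true law to $\Pr_0$ is at most $e(T+K)^3(9/8)^K$. Multiply this by (6), and use $\frac{81}{64(2n-4)}\le\frac2n$ for $n\ge3$. This gives the stated bound. ∎
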